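# Compatible-Path Bisimilarity: Encoding Infinite Models and Minimising Images with Small Regions in $O(N\log\log N)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimisation modulo compatible-path (CoPa) bisimilarity reduces the cost of spatial model checking. Ciancia, Groote, Latella, Massink and de Vink proved that, on finite closure models, this equivalence can be encoded as branching bisimilarity. For an image with $N$ pixels this gives an $O(N\log N)$ minimisation algorithm. We strengthen both results. First, their encodings are shown to be correct for every quasi-discrete closure model, finite or not. Second, an image of fixed dimension is minimised deterministically in time $O(N\log D+N\log\log N)$, where $D$ is the size of its largest connected single-coloured region. The machine model is a word RAM with polynomial address space. The bound is $O(N\log\log N)$ for regions of polylogarithmic size and $o(N\log N)$ whenever $D=N^{o(1)}$. It gives no gain when $D=N^{\Omega(1)}$. The algorithm applies to all finite connected symmetric models whose region graph has polynomial growth.

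## 1. Introduction

A spatial model checker determines which points of a model of space satisfy a given formula. Quasi-discrete closure models (QdCMs) are a common choice of model [CLLM16]. They include digital images, where the points are pixels and the atomic propositions are colours.

Such models are large, so it is useful to identify points that no formula distinguishes. For the logic of forward and backward conditional reachability, the appropriate equivalence is CoPa-bisimilarity [CLMV25]. Ciancia et al. [CGL+23, CGL+26] encode a finite model as a labelled transition system (LTS). Their main theorem says that two points are CoPa-bisimilar exactly when the corresponding states are branching bisimilar. With the algorithm of [JGKW20], an image of $N$ pixels is then minimised in time $O(N\log N)$. The present paper improves on this in two ways.

**Theoretical contribution.** The proof in [CGL+26] uses induction on the depth of a state, and so needs finiteness. We remove this hypothesis for both the general and the symmetric encoding (Theorems 4.3 and 4.4). No bound is placed on the number of points, neighbours or propositions.

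**Algorithmic contribution.** A *region* of a symmetric model is a maximal connected set of points satisfying the same propositions. Suppose that the adjacency graph of the regions is connected, with $n$ vertices and $m$ edges, and that its balls of radius $r\ge1$ have at most $(Dr)^d$ vertices, with $d$ fixed. We compute CoPa-bisimilarity from this graph in time $O(m\log D+m\log\log n)$ (Theorem 5.9).

For images of fixed dimension whose regions have at most $D$ pixels, the time is $O(N\log D+N\log\log N)$ (Corollary 5.10). The number of colours is unrestricted. These bounds are for the word RAM of Section 2.

**Related work.** The $O(m\log n)$ bound comes from the "smaller half" principle of Hopcroft [Hop71] and Paige and Tarjan [PT87]. We know of no better earlier bound for the graphs above, even for constant $D$ and $d=2$. Linear time is known for deterministic systems with one action [PTB85], for acyclic systems [DPP04], and for the related problem of folding a labelled path [NHYS18]. The lower bounds of [BBG17, GMV23] concern general graphs and algorithms that pay for each edge inspected or state moved. Our algorithm moves many states in one operation.

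Several ingredients are borrowed:

- contraction of silent cycles [GV90];
- division of a graph into small pieces [Fre87], here by ball growing [Awe85];
- semi-join passes over a tree [BC81, Yan81];
- uniquely represented tries [PuT89];
- partitions of transitions [VL08], and the distinction between clean and dirty items, as in [JW23].

The new part is the maintenance of small trees of classes that are split together, and its amortised analysis.

Section 2 fixes notation and Section 3 recalls CoPa-bisimilarity. Section 4 treats the encodings, Section 5 presents the algorithm, and Section 6 concludes.

## 2. Preliminaries

An LTS has states and transitions $s\xrightarrow{\alpha}s'$, and $\tau$ is its silent action. We write $s\Rightarrow s'$ for a finite, possibly empty, sequence of $\tau$-transitions.

**Definition 2.1** (Branching bisimilarity). A symmetric relation $B$ on states is a *branching bisimulation* if $s\,B\,t$ and $s\xrightarrow{\alpha}s'$ imply one of the following:

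1. $\alpha=\tau$ and $s'\,B\,t$;
2. $t\Rightarrow u\xrightarrow{\alpha}t'$ for some $u,t'$ with $s\,B\,u$ and $s'\,B\,t'$.

The largest such relation is written $\sim_b$.

In every LTS, finite or not, $\sim_b$ is an equivalence [Bas96]. It has the *stuttering property*: if $s\Rightarrow u\Rightarrow s'$ and $s\sim_b s'$, then $u\sim_b s$ [GW96]. Moreover, by induction, $s\sim_b t$ and $s\Rightarrow s'$ imply $t\Rightarrow t'$ for some $t'\sim_b s'$.

**Definition 2.2** (QdCM). A QdCM $\mathcal M=(X,\mathcal C,\mathcal V)$ consists of a set $X$ of points, a set $\mathcal C(x)\subseteq X$ containing $x$ for each point $x$, and a valuation $\mathcal V:\mathtt{AP}\to\mathcal P(X)$. The closure of a set is the union of the closures $\mathcal C(x)$ of its points. The model is *symmetric* if $y\in\mathcal C(x)$ implies $x\in\mathcal C(y)$.

We write $x=_{\mathcal V}y$ if $x$ and $y$ satisfy the same propositions. A *path* from $x_0$ to $x_k$ is a sequence $(x_i)_{i=0}^k$ with $x_{i+1}\in\mathcal C(x_i)$ for $i<k$.

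Graphs are undirected and vertex-coloured. A *bisimulation* on a graph is a symmetric relation that relates only vertices of equal colour and such that, if $u$ is related to $u'$, every neighbour of $u$ is related to a neighbour of $u'$. A graph has *$(D,d)$-growth* if each ball of radius $r\ge1$ has at most $(Dr)^d$ vertices.

We use a RAM with words of $O(\log n)$ bits, and each colour occupies one word. Dictionaries with keys of $O(1)$ words take constant time per operation, by direct addressing with lazy initialisation [AHU74, Exercise 2.12]. This uses a polynomial address space. With hashing instead, our time bounds hold in expectation and also bound the space. Logarithms are to base 2.

We need three properties of the Paige–Tarjan algorithm [PT87], which starts with linear-time preprocessing.

- Each of its intermediate partitions is coarser than or equal to bisimilarity.
- Each step selects a set $B$ of the current partition and takes time $O(|B|+\sum_{v\in B}\deg v)$.
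- Successive selected sets containing a given vertex at least halve in size.

## 3. CoPa-Bisimilarity for QdCMs

**Definition 3.1** (CoPa-bisimilarity [CLMV25]). Paths $(x_i)_{i=0}^k$ and $(y_j)_{j=0}^\ell$ are *$B$-compatible* if there are monotone surjections $f,g$ from their index sets onto a common set $\{1,\dots,h\}$ of *zones* such that $f(i)=g(j)$ implies $x_i\,B\,y_j$.

A symmetric relation $B$ is a *CoPa-bisimulation* if, whenever $x\,B\,y$, we have $x=_{\mathcal V}y$, each path from $x$ is $B$-compatible with a path from $y$, and each path to $x$ is $B$-compatible with a path to $y$. We write $x\rightleftharpoons y$ if some CoPa-bisimulation relates $x$ and $y$.

Call a symmetric relation $B$ *stepwise* if $x\,B\,y$ implies the following.

- (S1) $x=_{\mathcal V}y$.
- (S2) If $x'\in\mathcal C(x)$, some path $(y_j)_{j=0}^k$ from $y$ satisfies $x\,B\,y_j$ for $j<k$, and $x'\,B\,y_k$.
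- (S3) If $x\in\mathcal C(x')$, some path $(y_j)_{j=0}^k$ to $y$ satisfies $x\,B\,y_j$ for $j>0$, and $x'\,B\,y_0$.

The next lemma is a variant of [CGL+26, Lemma 3.3].

**Lemma 3.2.** *In any QdCM, every CoPa-bisimulation is stepwise, and every stepwise equivalence is a CoPa-bisimulation.*

*Proof.* For (S2), take a path from $y$ compatible with $(x,x')$. If there is one zone, then $x'\,B\,y$ and we take $k=0$. If there are two, we stop the path at the first point of the second zone. Condition (S3) is dual.

Conversely, let $B$ be a stepwise equivalence. Match a given path step by step, using (S2) or (S3), and concatenate the results. The two paths visit the same sequence of $B$-classes up to consecutive repetitions. Their maximal segments within one class serve as zones. ∎

## 4. From QdCMs to Labelled Transition Systems

### 4.1. General QdCMs

**Definition 4.1** (Encoding [CGL+26]). The LTS $\mathtt{LTS}_{\rm gen}(\mathcal M)$ has states $\overrightarrow{x}$ and $\overleftarrow{x}$ for each $x\in X$. Its transitions are:

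- $\overrightarrow{x}\xrightarrow{p}\overrightarrow{x}$ for $x\in\mathcal V(p)$;
- $\overrightarrow{x}\xrightarrow{\mathtt{cv}}\overleftarrow{x}$ and $\overleftarrow{x}\xrightarrow{\mathtt{dr}}\overrightarrow{x}$;
- $\overrightarrow{x}\xrightarrow{\alpha}\overrightarrow{y}$ and $\overleftarrow{y}\xrightarrow{\alpha}\overleftarrow{x}$ for $y\in\mathcal C(x)$, where $\alpha=\tau$ if $x=_{\mathcal V}y$ and $\alpha=\mathtt{ch}$ otherwise.

Finiteness enters the proof in [CGL+26] through the following lemma. We replace the induction on depth by the stuttering property.

**Lemma 4.2.** *For every QdCM, $\overrightarrow{x}\sim_b\overrightarrow{y}$ iff $\overleftarrow{x}\sim_b\overleftarrow{y}$.*

*Proof.* Let $\overrightarrow{x}\sim_b\overrightarrow{y}$. Matching the $\mathtt{cv}$-transition of $\overrightarrow{x}$ gives a point $u$ with $\overrightarrow{y}\Rightarrow\overrightarrow{u}$ and $\overleftarrow{u}\sim_b\overleftarrow{x}$. By construction $\overleftarrow{u}\Rightarrow\overleftarrow{y}$. Hence $\overleftarrow{x}\Rightarrow s$ for some $s\sim_b\overleftarrow{y}$.

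By symmetry, $\overleftarrow{y}\Rightarrow t$ for some $t\sim_b\overleftarrow{x}$. Since $s\sim_b\overleftarrow{y}$, we get $s\Rightarrow s'$ for some $s'\sim_b\overleftarrow{x}$. The stuttering property, applied to $\overleftarrow{x}\Rightarrow s\Rightarrow s'$, yields $\overleftarrow{x}\sim_b s\sim_b\overleftarrow{y}$. The converse uses $\mathtt{dr}$ in the same way. ∎

The rest of the argument follows that of [CGL+26, Theorem 4.5].

**Theorem 4.3.** *For every QdCM $\mathcal M$, finite or infinite, $x\rightleftharpoons y$ iff $\overrightarrow{x}\sim_b\overrightarrow{y}$ in $\mathtt{LTS}_{\rm gen}(\mathcal M)$.*

*Proof.* (⇒) Given a CoPa-bisimulation $B$, relate $\overrightarrow{x}$ to $\overrightarrow{y}$ and $\overleftarrow{x}$ to $\overleftarrow{y}$ whenever $x\,B\,y$. Transitions labelled $p$, $\mathtt{cv}$ or $\mathtt{dr}$ are matched directly.

For $\overrightarrow{x}\xrightarrow{\alpha}\overrightarrow{x'}$ with $\alpha\in\{\tau,\mathtt{ch}\}$, take the path of (S2). If $k=0$, then $\alpha=\tau$ and clause 1 of Definition 2.1 applies. Otherwise, by (S1), the path gives $\overrightarrow{y}\Rightarrow\overrightarrow{y_{k-1}}\xrightarrow{\alpha}\overrightarrow{y_k}$, and clause 2 applies. Backward states are treated with (S3).

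(⇐) Put $x\,B\,y$ if $\overrightarrow{x}\sim_b\overrightarrow{y}$. This is an equivalence, so by Lemma 3.2 it suffices to show that it is stepwise.

A $p$-loop at $\overrightarrow{x}$ is matched after $\tau$-transitions, which preserve the valuation. This gives (S1). For (S2), match the transition from $\overrightarrow{x}$ to $\overrightarrow{x'}$. By the stuttering property, all states of the matching sequence before the last are equivalent to $\overrightarrow{x}$. By Lemma 4.2, the backward states define the same relation $B$, so the same argument gives (S3). ∎

### 4.2. Symmetric QdCMs

For symmetric $\mathcal M$, the encoding $\mathtt{LTS}_{\rm sym}(\mathcal M)$ of [CGL+26] keeps only the forward states and omits $\tau$-loops.

The *region graph* of $\mathcal M$ has the regions as vertices, coloured by their valuations. Two regions are joined if they contain adjacent points. Neighbouring regions have different colours.

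**Theorem 4.4.** *For every symmetric QdCM $\mathcal M$, finite or infinite, the following are equivalent:*

1. *$x\rightleftharpoons y$;*
2. *$x\sim_b y$ in $\mathtt{LTS}_{\rm sym}(\mathcal M)$;*
3. *the regions of $x$ and $y$ are bisimilar in the region graph.*

*Proof.* In a symmetric model (S3) follows from (S2) by reversing paths. A shortest path satisfying (S2) has no consecutive repetitions, so $\tau$-loops are not needed. The argument for forward states in Theorem 4.3 therefore proves 1 ⇔ 2.

The equivalence in 3 is stepwise. A step within a region is matched with $k=0$. A step into another region is matched by walking inside the region of $y$ and then crossing into a suitable neighbouring region. Hence 3 ⇒ 1.

In particular, the equivalence $\rightleftharpoons$ induces a relation on regions. Let $x\rightleftharpoons y$, and let $x'\in\mathcal C(x)$ lie in another region. The path of (S2) stays in the region of $y$ until its last step, which enters a neighbouring region. So the induced relation is a bisimulation, and 1 ⇒ 3. ∎

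## 5. Minimisation of Digital Images via Trees of Classes

By Theorem 4.4 it suffices to compute bisimilarity on the region graph. Throughout this section, $G$ is a connected graph with $n\ge4$ vertices and $m$ edges in which neighbours have different colours. It has $(D,d)$-growth for a given $D\ge2$. We put $L=D\log n$. Implicit constants depend on $d$ only.

Theorem 5.9 below gives the time bound $O(m\log L)$. The idea is to cut $G$ into windows of size $L^{O(1)}$. Inside a window, the smaller half principle costs only a factor $\log L$. Distinctions between different windows are made for at least $\log^2n$ classes at once, which absorbs the usual factor $\log n$.

### 5.1. Windows and blocks

Each edge $uv$ gives two *darts* $(u,v)$ and $(v,u)$, each the *reverse* of the other. The dart $(u,v)$ has *tail* $u$ and *head* $v$. Its *side* is left if $u$ has the smaller colour, and right otherwise.

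Let $H$ be the graph obtained from $G$ by adding the darts and joining each to its tail and its reverse. Its $O(m)$ nodes are called *elements*. We write $\Gamma(U)$ for the set of neighbours of $U$ in $H$.

Call two vertices equivalent if they are bisimilar in $G$, and two darts equivalent if their tails are bisimilar and their heads are bisimilar. A union of equivalence classes is *saturated*. Equivalent elements have matching neighbours in $H$, so saturated sets are closed under Boolean operations and $\Gamma$.

The algorithm maintains a partition of the elements into saturated sets, called *classes*, and only ever refines it. Thus $O(m)$ classes are created in total. Each class consists of vertices of one colour or of darts of one side.

Put
$$\delta=2D^d,\qquad q=\lceil\log^2n\rceil,\qquad Q=2\delta q,\qquad \beta=\delta(4QD)^d .$$
Degrees in $H$ are at most $\delta$, and balls of radius $4Q$ in $H$ have at most $\beta$ elements.

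Let $\varepsilon=L^{-c}$, with $c$ a constant chosen below. Repeatedly grow a breadth-first ball in the remaining part of $G$. Stop when at most $\varepsilon(1+i)$ remaining edges leave the ball, where $i$ is the number of edges inside it, and remove the ball. Each enlargement multiplies $1+i$ by more than $1+\varepsilon$, so the radius is $O(\varepsilon^{-1}\log n)$. In linear time this partitions the vertices into *windows* of size $L^{O(1)}$, with at most $\varepsilon(m+n)$ edges between windows. Both darts of an edge are put in the window of the tail of its left dart.

A *border element* is an element with a neighbour in another window. Let $Z$ be the set of elements within distance $3Q$ of a border element. Then $|Z|\le3\varepsilon(m+n)\beta$.

Call a quantity *negligible* if it is at most $|Z|\cdot L^{O(1)}$, with an exponent independent of $c$. Only finitely many such quantities occur below. We choose $c$ so large that all of them are $O(m/q)$.

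For a window $W$ put $W^+=W\cup\Gamma(W)$. The elements of $W$ are its *own* elements. Those of $W^+\setminus W$ are stored as copies, called *ghosts*. We use the following terms.

- A *block* is a non-empty set $C_W=C\cap W^+$, where $C$ is a class.
- A *link* is a non-empty set consisting of all edges of $H$ that join two given blocks of $W^+$ and have an end in $W$.
- An *atom* is a link between two blocks of darts. It is identified with a set of edges of $G$.

For a set $U$ of elements, $\mathcal W(U)$ is the set of windows $W$ with $U\cap W\ne\emptyset$, and $\omega(U)=|\mathcal W(U)|$.

We need two operations on blocks.

- (a) *Divide* a block into $T$ and the rest. Here $T$ is the set of own elements incident with a given link, or the set of the other own elements. For darts, a list of atoms may replace the link.
- (b) *Move* a ghost to another, possibly new, block.

A division is *proper* if both parts contain own elements. There are $O(m)$ proper divisions.

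**Lemma 5.1.** *Blocks and links can be maintained in total time $O(m\log L)$, plus $O(1)$ per division and listed atom, plus $O(\delta\log n)$ per move. This also bounds the number of links created. The bound still holds if each proper division is charged, in addition, the least degree of an own element of the block.*

*Proof.* For each own element and adjacent block, store the number of neighbours in that block. For each end of a link, store the list of incident own elements, their number, and their number in $Z$. For each block, store its atoms, ghosts, own border elements and other own elements, with the corresponding counts. Relocating an element then takes time proportional to its degree in the window.

A division relocates the smaller part to a new block. Consider the potential
$$\sum_W\sum_{x\in W^+}\deg_W(x)\log|\text{block of }x|,$$
where $\deg_W$ counts edges with an end in $W$. It starts at $O(m\log L)$, pays for all relocations, and rises by $O(\delta\log n)$ per move. A proper division relocates an own element, which gives the last claim.

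It remains to list the smaller part. Let $I$ be the set of incident own elements and $U$ the set of the other own elements. Only $U$ is not directly available. For a list of atoms, $U$ is read from the remaining atoms.

For a link, the first time $U$ is needed we scan the own elements of the block. The extra cost $|I|$ is charged to the insertions into $I$. After this division $U$ is empty, and from then on we record each element that leaves $I$. Own elements only ever move to new blocks, so these records cover $U$. They are read and discarded the next time $U$ is needed. ∎

Links will be kept on lists, each on $O(1)$ lists at a time. A link that falls apart is replaced on these lists by its pieces. To *divide a class* by a subset $T$, we apply (a) in the windows of $\mathcal W(T)$, and then (b) to the ghost copies of the border elements of $T$.

### 5.2. Trees of classes

**Definition 5.2** (Tree, cell). A *tree* $K$ has between $q$ and $Q$ classes as nodes. Each tree edge $\{A,B\}$ is *stable*, meaning $A\subseteq\Gamma(B)$ and $B\subseteq\Gamma(A)$. No tree edge joins two dart classes.

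The blocks $C_W$ with $C\in K$, if there are any, form the *cell* of $K$ in $W$. The cell is *regular* if it contains no border element, and *exceptional* otherwise.

By stability, a class has at most $\delta$ tree neighbours. A dart class is a leaf, adjacent to the class of its tails. A regular cell is closed under taking neighbours along tree edges, so it has a block of every class of $K$.

Let $R(K)$ be the set of windows of the regular cells of $K$. For $C\in K$ put $Y(C)=\mathcal W(C)\setminus R(K)$. Then $\mathcal W(C)$ is the disjoint union of $R(K)$ and $Y(C)$.

We maintain disjoint trees. Their classes are *attached*, and all other classes are *free*. A block of an attached class records its cell and its position in the tree, and a cell records its tree. So the class of a block is found in constant time, and **a whole cell is transferred to a copy of its tree in constant time**. Trees keep lists of their regular and exceptional cells, and each attached class keeps $Y(C)$.

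The sets $R(K)$ are also stored as binary tries on window numbers, with equal subtries represented only once. Copying and equality testing take time $O(1)$, and an update takes time $O(\log n)$. By descending only into unequal subtries, $k$ elements of a symmetric difference are found in time $O(k\log n)$.

Free classes are kept on a stack, with explicit lists of their blocks. Each free class $F$ has *ties*, which are all the links between $F$ and a certain union of classes. The following invariant is maintained.

> (T) Every element of $F$ is incident with a tie. The far end of each tie is attached or lies above $F$ on the stack. No tie joins two dart classes.

**Split$(C,S)$.** Here $S$ is a non-empty saturated subset of a class $C$ in a tree $K$. It is given window by window, as in (a). Root $K$ at $C$ and make three passes.

1. Put $C_1=S$. Going down, put $A_1=A\cap\Gamma(B_1)$ for each child $A$ of $B$. Put $A_2=A\setminus A_1$ for every node $A$.
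2. Going up, for each child $A$ of $B$, remove $B_2\setminus\Gamma(A_2)$ from $B_2$.
3. Going down, for each child $A$ of $B$, remove $A_2\setminus\Gamma(B_2)$ from $A_2$.

Each non-empty removed set is *shed* and becomes a free class. Its ties are its links to the old class at the other end of the tree edge concerned. The shed sets are pushed on the stack with the earliest on top.

**Example 5.3.** Let $K$ contain an edge $\{C,B\}$, and suppose that $a,a'\in C$ have the same unique neighbour $b\in B$. If $a\in S$ and $a'\notin S$, then $b\in B_1$. So $a'$ has no neighbour in $B_2$ and is shed.

**Lemma 5.4.**

1. *The sets $A_1$ form a tree $K_1$. The final sets $A_2$ are all empty or form a tree $K_2$. All new classes are saturated and (T) is preserved.*
2. *Each element that is put in $K_1$ or shed is joined to $S$ by a path of such elements of length at most $3Q$.*
3. *No element is shed more than $\beta$ times in the whole run.*

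*Proof.* (1) Saturation follows from the closure properties. Let $A$ be a child of $B$. Each element of $B_1$ has a neighbour in $A$, and this neighbour lies in $A_1$. So $\{A_1,B_1\}$ is stable.

After pass 2, each element of $B_2$ has a neighbour in $A_2$. If the element survives pass 3, so does that neighbour. Pass 3 also ensures $A_2\subseteq\Gamma(B_2)$. So $\{A_2,B_2\}$ is stable, and the final sets are all empty or all non-empty.

An element shed at a tree edge has a neighbour in the old class at the other end. All such neighbours are in $K_1$ or were shed earlier. Older ties remain valid because new free classes go on top.

(2) An element shed in pass 3 leads up the tree to one shed in pass 2. That element leads down the tree to $K_1$, and an element of $K_1$ leads up to $S$. Each stage has length less than $Q$.

(3) By (2) and the stability of $K_1$, a shed element $x\in A$ is within distance $4Q$ of an element of $A_1$. So $x$ is separated for good from a former classmate in its ball of radius $4Q$. ∎

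**Attach.** While the stack is non-empty, perform a *sweep* on its top class $F$. By (T), all ties of $F$ lead to attached classes.

Group the ties into lists by the class of their far end, and treat the lists in turn. When a list is reached, set aside the ties whose far end has become free. Regroup the others by the current class $C$ of their far end. For each group that still contains a tie, do the following.

1. Put $S=C\cap\Gamma(F)$ and perform Split$(C,S)$.
2. Remove $F\cap\Gamma(S)$ from $F$, discard its ties, and add it to $K_1$ as a leaf adjacent to $S$.
3. If $K_1$ now has $Q$ nodes, *cut* it into trees of between $q$ and $Q/2$ nodes.

What remains of $F$ keeps its place on the stack.

The new edge in step 2 is stable. For step 3, root the tree at a leaf and repeatedly detach a lowest subtree with at least $q$ nodes. Such a subtree has at most $(\delta-1)(q-1)+1$ nodes. The remainder has fewer than $q$ nodes and joins an adjacent piece.

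One regrouping per list is enough. Indeed, during a sweep only elements of $F$ are attached. So the attached descendants of any other class lie in different trees, and treating one group does not alter the far-end classes of the other groups of that list.

**Refine.** The input consists of disjoint saturated sets of darts. Each lies in one class and is given as a list of atoms. Treat the sets in turn, grouping the atoms of each by their current class. For each resulting proper subset $S$ of a class $C$, do the following.

1. If $\omega(S)>\omega(C)/2$, inspect all windows of $C$. Replace $S$ by $C\setminus S$ if the latter has fewer elements in $Z$.
2. If $C$ is attached, perform Split$(C,S)$. Otherwise divide $C$ by $S$, and let both parts take its place on the stack.

Finally, call Attach.

Nothing is attached before this last call, so again the groups of one set do not interfere. Each input set is a union of classes before Attach is called. Afterwards all classes are attached.

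**Initialisation.** Put $\gamma=(Dq)^d$. Run the Paige–Tarjan algorithm on $G$ until it terminates or its partition contains a set $U$ of fewer than $n/\gamma$ vertices. Each vertex is selected $O(\log\gamma)$ times, so this takes time $O(m\log L)$. If the algorithm terminates, we are done.

Otherwise $U$ is saturated, and fewer than $n$ vertices are within distance $q$ of it. Choose a path $v_0,\dots,v_q$ with $v_i$ at distance $i$ from $U$. Let $U_i$ consist of the vertices at distance $i$ from $U$ that have the colour of $v_i$. Passes 2 and 3, applied to the chain $U_0,\dots,U_q$, make its edges stable and retain every $v_i$. This is the first tree.

Classify the other vertices by colour and distance from this tree, and tie them to the previous distance layer. Classify darts by side and class of tail, and tie them to their tails. Stack the vertex classes with the nearest on top, above the dart classes. Then (T) holds, and we call Attach.

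### 5.3. The cost of refinement

**Lemma 5.5.** *The sum of $|S\cap Z|$ over all splits, and over all divisions of free classes in Refine, is negligible.*

*Proof.* Let $z\in S\cap Z$. In Attach, a neighbour of $z$ becomes attached. By Lemma 5.4(3) this happens at most $\delta(\beta+1)$ times. In Refine, the class of $z$ changes from $C$ to $S$, and either $\omega(S)\le\omega(C)/2$ or $|S\cap Z|\le|C\cap Z|/2$. This happens $O(\log n)$ times. ∎

A split *touches* an exceptional cell if some element of the cell, own or ghost, is put in $K_1$ or shed. Call the one of $K_1,K_2$ with fewer cells the *smaller* tree. If the numbers are equal this is $K_2$, and a missing $K_2$ has no cells. The *weight* $\kappa$ of the split is the number of cells of the smaller tree plus the number of touched cells.

**Lemma 5.6.** *In the whole run $O(m/q)$ cells are created, and $\sum\kappa=O(m/\log n)$. The sum of $|K|$ over all touched cells is $O(m)$, and so is the total increase in the number of blocks in regular cells.*

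*Proof.* Consider a border element that is put in $K_1$, is shed, or is attached directly after the split. It is within distance $3Q$ of $S$, hence of $S\cap Z$. It occurs in at most $\delta+1$ sets $W^+$. By Lemma 5.5 the following numbers are therefore negligible:

- the number of ghost moves;
- the number of touched cells in which a border element is put in $K_1$ or shed;
- the number of cells created, or made exceptional, by adding a leaf;
- the number of exceptional cells of trees that are cut, and of their pieces.

For the last item, note that a tree is cut directly after a split and the addition of a leaf.

In any other touched cell, the paths of Lemma 5.4(2) cannot leave the window. So $K_1$ obtains a new regular cell there, with $|K|$ blocks.

A regular cell survives each cut, and it survives each split in at least one of the two trees. It is lost only when a new leaf makes it exceptional. At any time the regular cells have $O(m)$ blocks together, and at least $q$ each. Hence $O(m/q)$ regular cells are ever created, and the total increase in the number of their blocks is $O(m)$. The claims about created cells and about $\sum|K|$ follow, and the number of touched cells is $O(m/q)$.

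Finally, consider $\sum_Kc_K\log c_K$, where $c_K$ is the number of cells of $K$. Creating a cell raises this sum by $O(\log n)$. Distributing the cells over $K_1$ and $K_2$ lowers it by at least the number of cells of the smaller tree. Hence $\sum\kappa=O((m/q)\log n)$. ∎

**Lemma 5.7.** *Initialisation and any sequence of calls of Refine take time $O(m\log L+\ell)$, where $\ell$ is the total length of the input lists.*

*Proof.* Grouping and step 1 of Refine take $O(1)$ time per listed atom or piece of one. Atoms never merge, so this is $O(\ell+m)$. We next show that the splits take time $O(m\log L+\sum\omega(S))$.

*The passes.* They are carried out in all windows together. Each tree edge carries the list of windows in which it must be visited.

A regular cell whose window is not in $\mathcal W(S)$ belongs entirely to $K_2$ and is not inspected. In any other regular cell, each $A_1$ is non-empty. If a whole block goes to $K_1$, so do all blocks below it. Hence the blocks divided in pass 1 form a possibly empty subtree at the root, and only tree edges with an end in this subtree are visited.

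An own element of a class with $k$ tree neighbours has degree at least $k$. So Lemma 5.1 pays for these visits. The cell passes to $K_1$ in constant time. It also yields a cell of $K_2$ only if all its blocks were properly divided, and these divisions pay for building the new cell.

An exceptional cell needs no work until it is touched. This first happens through an own element of $S$ or through a ghost move, so it is noticed. From then on all remaining tree edges are visited in its window. Its successor cells and its entries in the sets $Y$ are rebuilt. This takes $O(|K|)$ operations, which Lemma 5.6 covers.

*Ties.* For a set shed from $A$ at the edge $\{A,B\}$, we test each of its blocks against each fragment of the old block $B_W$. The first fragment is charged to the visit of the tree edge. Each further fragment comes from a proper division or a ghost move, apart from at most one that consists of unmoved ghosts. A fragment is tested at most once per tree neighbour of $B$. So Lemma 5.1 again covers the cost. In particular, $O(m\log L)$ ties are created. Also, $O(m)$ blocks are shed, since in a regular cell each arises from a proper division, and a touched cell yields $O(|K|)$ of them.

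*Trees.* The tree is copied only if $K_2$ exists, and then $|K|$ new classes pay for the copy. The trie of the smaller tree is built afresh and the other is obtained from $R(K)$. This takes $O(\kappa)$ updates, hence total time $O(m)$.

*Sweeps.* Apart from splits, cuts and block operations, a sweep takes $O(1)$ time per tie. The number of ties also bounds the sum of $\omega(S)$ over its splits. A tie survives the sweep only if the block at its far end was shed during the sweep. Since $F$ has one block per window, each shed block accounts for at most one survivor. Every other tie is charged to its creation, whether at initialisation, by shedding, or as a piece of a link. The total is $O(m\log L)$.

*Cuts.* A cut takes time $O(Q)$ per cell. Exceptional cells contribute a negligible amount. For regular cells use the potential $\sum\max(0,|K|-Q/2)$, summed over all regular cells. Its total increase is $O(m)$ by Lemma 5.6, and a cut releases $Q/2$ per regular cell. The pieces inherit the trie of $K$. Outside splits, trie updates are needed only when cells are created or become exceptional, so they take time $O(m)$. ∎

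### 5.4. Matching darts with their reverses

View each dart class as a set of edges of $G$. The left classes and the right classes form two partitions of the edge set. It remains to make them equal.

We maintain a partition of the edges into *bundles* such that each dart class lies in one bundle. Initially there is a single bundle. While some bundle $P$ contains two classes of the same side, we perform a *round* on $P$. The *parts* of $P$ are the non-empty intersections of a left and a right class in $P$. Their sets of left darts and of right darts are saturated. The round replaces $P$ by its parts and refines the classes accordingly.

A window of $P$ is *clean* if $P$ has exactly one atom in it, and *dirty* otherwise. Let $\eta$ be the number of atoms of $P$ in dirty windows. The round raises $\sum_P\omega(P)$ by at least $\eta/2$, and this sum never exceeds $m$. Hence, over all rounds,
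$$\sum\eta\le2m. \tag{1}$$

When a part is formed it has one atom in each of its windows. So the atoms in dirty windows are found by recording, for each bundle, the atoms that have since fallen apart. For the initial bundle we inspect all atoms.

A class in $P$ is *tidy* if more than $15/16$ of its windows are clean. On each side we *skip* one tidy class with largest $\omega$, if there is one. Classes of the same side have no clean window in common. So every other tidy class $C$ satisfies
$$\omega(C)\le\tfrac8{15}\,\omega(P). \tag{2}$$

For classes $C\in K$ and $C'\in K'$ of opposite sides in $P$, put
$$\Delta(C,C')=|R(K)\mathbin{\triangle}R(K')|+|Y(C)|+|Y(C')|.$$
This is at least $|\mathcal W(C)\mathbin{\triangle}\mathcal W(C')|$.

**A round.** For each class that is not tidy, list all its atoms. For each tidy class $C$ that is not skipped, put $s=\omega(C)$ and try $j=1,2,4,\dots$ while $j\le s/8$, as follows.

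1. Inspect $2j+1$ clean windows of $C$, and look for a class $C'$ that is opposite to $C$ in more than $j$ of them.
2. If there is one, test whether $\Delta(C,C')\le j/\log n$.
3. If so, call $C'$ the *partner* of $C$. List all atoms of $C$ and of $C'$ outside $C\cap C'$, and stop trying.

If no partner is found, list all atoms of $C$. Finally, call Refine with the left darts and the right darts of each listed part.

Each part is listed completely or not at all. Each class has at most one unlisted part. This is clear for a class that is not skipped, and for a class that is a partner. For any other class, only its intersection with the opposite skipped class can be unlisted.

Hence, already before Refine calls Attach, each descendant of a class of $P$ lies in a single part. Each class remembers its ancestor at the start of the round. So its new bundle is identified in constant time from any one of its darts and the reverse of that dart.

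**Lemma 5.8.** *Apart from the calls of Refine, all rounds together take time $O(m)$. In particular, they list $O(m)$ atoms.*

*Proof.* A round spends $O(1)$ time per class of $P$ and per new class. This is paid for by the creation of bundles and classes. Classes that are not tidy cost $O(\eta)$.

Attempt $j$ takes time $O(j)$. In particular, for $j<\log n$ step 2 only tests whether $\Delta=0$, which takes constant time. Successive attempts continue one enumeration of $\mathcal W(C)$, so each dirty window is passed over once.

Suppose $\Delta(C,C')\le j/\log n$ for some $C'$. Then at most $j$ of the inspected windows lie outside $\mathcal W(C')$. In the others the opposite class is $C'$, since they are clean. So the attempt succeeds.

Step 3 inspects only the dirty windows of $C$ and the windows counted by $\Delta(C,C')$. More than half of the windows of a partner of $C$ are clean windows of $C$, so no class is a partner twice. Hence each atom in a dirty window is inspected $O(1)$ times.

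By (1), it remains to bound the sum, over all tidy classes $C$ that are not skipped, of
$$t(C)=\min\Bigl\{\omega(C),\ \log n\cdot\min_{C'}\Delta(C,C')\Bigr\}.$$
We use two further estimates.

*Exceptional windows.* Each window in $Y(C)$ has a border element in its cell. By stability, this element is within distance $Q$ of an element of $C\cap Z$. So $|Y(C)|\le(\delta+1)\beta|C\cap Z|$. If $\omega(C)\le\frac45\omega(P)$, the round shrinks the number of windows of the bundle of each dart of $C$ by a constant factor. This happens $O(\log n)$ times per dart. Therefore
$$\text{the sum of }|Y(C)|\text{ over all rounds and all }C\text{ with }\omega(C)\le\tfrac45\omega(P)\text{ is negligible.} \tag{3}$$

*Hit pairs.* Follow a class $C$ of $P$ through the splits that Refine makes before calling Attach. Whenever its tree is split, pass to its descendant in the tree that is not the smaller one. Call the final descendant $C^\dagger$. It lies in a single part.

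For $W\in\mathcal W(C)$, call the pair $(C,W)$ *hit* if, at one of these splits, the cell in $W$ is touched or the smaller tree has a cell in $W$. If $(C,W)$ is not hit, then $W\in\mathcal W(C^\dagger)$.

Call $(C,W)$ *single* if no other class of $P$ with the same side and the same tree, at the start of the round, meets $W$. Each unit of $\kappa$ accounts for at most one single hit pair per side. By Lemma 5.6,
$$\text{there are }O(m/\log n)\text{ single hit pairs in all rounds together.} \tag{4}$$
Pairs in clean windows are single. Moreover, if $C\in K$ and $R(K)$ contains a clean window, then $C$ is the only class of its side of $P$ in $K$. In that case all pairs of $C$ are single.

Now let $C$ be tidy and not skipped, and put $s=\omega(C)$.

*Case 1: $|Y(C)|\ge s/4$, or at least $s/4$ clean windows of $C$ carry a hit pair of either side.* We charge $t(C)\le s$ to (3), using (2), or to (4). A clean window belongs to only two classes of $P$.

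Outside Case 1, more than $11s/16$ clean windows of $C$ carry no hit pair. Call them *good*, and let $C'$ be the opposite class in one of them. Both $C^\dagger$ and $C'^\dagger$ meet this window, so both lie in $C\cap C'$. This has three consequences:

- $C'$ determines $C$, so each $C'$ is used at most once in the cases below;
- every good window lies in $\mathcal W(C')$;
- every window of $\mathcal W(C)\mathbin{\triangle}\mathcal W(C')$ carries a hit pair of $C$ or $C'$.

*Case 2: $\omega(C')>3s/2$.* Then $C'$ has more than $s/2$ hit pairs. Each is single or lies in a dirty window. We charge $s$ to (4) and (1).

In the remaining cases $\omega(C')\le\frac45\omega(P)$ by (2), so (3) applies to $C'$ as well.

*Case 3: $|Y(C')|\ge s/4$.* We charge $s$ to (3).

*Case 4: none of the above.* Since $|Y(C)|+|Y(C')|<s/2$, some good window lies in $R(K)\cap R(K')$. So all pairs of $C$ and $C'$ are single. If $h$ of them are hit, then
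$$\Delta(C,C')\le h+2|Y(C)|+2|Y(C')|.$$
We charge $t(C)\le\log n\cdot\Delta(C,C')$ to (3) and (4).

Each unit in (1) receives $O(1)$, and each unit in (3) and (4) receives $O(\log n)$. Hence $\sum t(C)=O(m)$. ∎

### 5.5. Correctness and running time

**Theorem 5.9.** *Fix $d$, and let $D\ge2$ be given. Let $\mathcal M$ be a finite connected symmetric model whose region graph $G$ has $n\ge4$ vertices, $m$ edges and $(D,d)$-growth. On the RAM of Section 2, the partition of the regions modulo CoPa-bisimilarity can be computed from $G$ deterministically in time*
$$O(m\log D+m\log\log n).$$

*Proof.* Run the initialisation and, unless it has already produced the answer, perform rounds for as long as possible. Each round increases the number of bundles, so the algorithm stops. By Lemmas 5.7 and 5.8 it takes time $O(m\log L)$.

At the end all classes are attached, and the left and right classes agree as sets of edges. Let $u$ and $u'$ lie in the same class, and let $uv$ be an edge. The class of the dart $(u,v)$ is joined to the class of $u$ by a stable tree edge. So it contains a dart $(u',v')$. The reverses $(v,u)$ and $(v',u')$ then lie in one class, and hence so do their tails $v$ and $v'$.

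Thus the vertex classes form a bisimulation. They are saturated, so they are exactly the bisimilarity classes of $G$. Theorem 4.4 completes the proof. ∎

An *image* of dimension $d$ is a coloured box of pixels in $\mathbb Z^d$. Pixels sharing a face are adjacent, and pixels touching diagonally may be adjacent too. This covers 4- and 8-adjacency in the plane and 6-, 18- and 26-adjacency in space.

**Corollary 5.10.** *For fixed $d$, the CoPa-minimal model of an image with $N$ pixels, together with the class of each pixel, can be computed on the same RAM in time $O(N\log D+N\log\log N)$, where $D$ is the largest number of pixels in a region.*

*Proof.* The region graph is connected and has $O(N)$ edges. Both it and $D$ are computed in time $O(N)$. The regions in a ball of radius $r\ge1$ lie in a cube of side $2(r+1)D+1\le5Dr$. So the graph has $(5D,d)$-growth. Apply Theorem 5.9, the case of fewer than four regions being trivial. The quotient, which is the minimal model [CGL+26, Theorem 3.5], is then built in linear time. ∎

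## 6. Conclusions and Future Work

The encodings of CoPa-bisimilarity as branching bisimilarity are correct for all quasi-discrete closure models. For images of fixed dimension, the factor $\log N$ in the cost of minimisation can be replaced by $\log D+\log\log N$, where $D$ is the size of the largest region.

The second result is asymptotic. The algorithm has not been implemented, and its windows are large for images of practical size. It does not improve the $O(N\log N)$ bound when some region has $N^{\Omega(1)}$ pixels, and it does not apply to non-symmetric models. Both cases are left open, as is the question of linear time for regions of bounded size.
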